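\documentclass{elsart}
\usepackage{natbib}
\usepackage{amsmath,amssymb}

\begin{document}

\begin{frontmatter}

\title{Voting over Data Splits Gives an Asymptotic $p$-Value for Comparing Density Estimation Procedures, without Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two density estimation procedures are compared by held-out likelihood on $B$ random splits of one i.i.d. sample, the evaluation part being no larger than the estimation part. Suppose that the log-likelihood ratio on a single split satisfies Lyapunov's condition, and that with probability tending to one the first fitted density is no better than the second in Kullback-Leibler loss. We prove that the first procedure wins all $B$ splits with probability at most $1/(B+1)+o(1)$, and that this is sharp. If it fails to win $L$ splits, then $(2L+1)/(B+1)$ is an asymptotically valid $p$-value. The procedures need not be stable or convergent. For many half splits and levels tending to zero, a test comparing the standardized product of likelihoods with a universal critical value needs twice the squared signal-to-noise ratio to match the power of the vote at stable alternatives.
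\end{abstract}

\begin{keyword}
Density estimation\sep Cross validation\sep Majority vote\sep Multiple data splitting\sep Invariance principle
\end{keyword}

\end{frontmatter}

\section{Introduction}

Cross validation (CV) compares statistical procedures by fitting them on one part of the data and scoring them on the other. Its appeal is that nothing needs to be known about how the procedures work. Shao (1993) showed that consistent selection among linear models requires the evaluation part to dominate. Yang (2007) showed that this is unnecessary in nonparametric regression, and Lian (2007) obtained the same conclusion for density estimation by likelihood. These theorems apply when the losses are well separated, which the user cannot check. The user has only the record of the comparison: one procedure won, say, 19 out of 19 random splits. How much evidence is that? Lian (2007) closes by asking whether multiple splits should be combined by voting or by multiplying the likelihoods. We approach his question by asking which summary can be turned into a statement of confidence.

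The difficulty is that all splits reuse the same observations. The familiar corrections of Dietterich (1998) and Nadeau and Bengio (2003) are heuristic, and the variance of $k$-fold CV has no universally unbiased estimator (Bengio and Grandvalet, 2004). The central limit theorems of Austern and Zhou (2020) and Bayle et al. (2020) give rigorous inference when the procedures are stable under the change of one observation. The stability needed for a comparison can fail even for simple procedures (Bayle et al., 2025); see also Nachum et al. (2026) for limits on the accuracy of $k$-fold CV. Guo and Shah (2025) calibrate multiple splits by subsampling, which requires the joint law of the split statistics to settle to a limit. For arbitrary procedures one has the methods based on Markov's inequality, such as doubling the median $p$-value (Meinshausen et al., 2009; DiCiccio et al., 2020). They allow the splits to be perfectly dependent. For the probability that a procedure with no advantage wins every split, they give the bound $1/2$, however many splits are used.

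We show that this degree of dependence cannot occur. Suppose that the evaluation part is no larger than the estimation part and that a single split satisfies Lyapunov's condition. If, with probability tending to one, a procedure's fitted density is no better than a rival's, then it wins all of $B$ random splits with probability at most $1/(B+1)+o(1)$. Thus 19 wins out of 19 are asymptotically significant at the 5\% level. The same number $1/(B+1)$ appears in the closest earlier result, the typical value theorem of Hartigan (1969) for subsample values of a fixed statistic. Here the statistic is chosen anew on each split, by an arbitrary rule, from the observations that the other splits use for evaluation. We also find the exact worst case when the evaluation part is larger by a constant factor. Finally we show that the product of likelihoods has no comparable calibration: to first order at small levels, its worst-case critical value is as large as that of a single split.

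\section{Calibration result}

Let $X_1,\ldots,X_n$ be i.i.d. from a distribution $P_0$ with density $p_0$ on an arbitrary sample space. A random split permutes the observations uniformly at random. The first $n_1$ form the estimation data $X^1$, and the other $n_2=n-n_1$ form the evaluation data $X^2$. Different splits are drawn independently. The procedures $\hat P_1,\ldots,\hat P_{m_n}$ produce densities $\hat p_1,\ldots,\hat p_{m_n}$ from $X^1$, and a procedure wins the split if its likelihood on $X^2$ is strictly the largest. A procedure may be randomized, with an independent seed for each split; we regard the seed as part of $X^1$. The distribution and the procedures may change with $n$ in any way.

We first work with a general measurable score $g(x;X^1)$, the main example being $g=\log(\hat p_1/\hat p_2)$. Put
\[
\mu=\int g\,dP_0,\qquad \sigma^2=\int(g-\mu)^2dP_0,\qquad
\beta_n=\frac{\int|g-\mu|^3dP_0}{\sigma^3\sqrt{n_2}} .
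\]
These are random variables depending on $X^1$. The standardized error of the split is
\[
W=\frac{1}{\sigma\sqrt{n_2}}\sum_{X_i\in X^2}\{g(X_i;X^1)-\mu\}.
\]
If $\sigma=0$ or $g\notin L_3(P_0)$, we set $\beta_n=\infty$ and $W=0$. Let
\[
Q_n=P(W\le0\mid X_1,\ldots,X_n)
\]
be the share of all splits on which the evaluation data do not overstate the score. Throughout, $Z$ is standard normal, $\Phi$ is its distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{thm}\label{main}
Assume that

(1) $n_2\le Kn_1$ for a constant $K\ge1$;

(2) $\beta_n\rightarrow0$ in probability.

Then for every continuous, convex, nonincreasing function $h$ on $[0,1]$,
\begin{equation}\label{order}
\limsup_{n\rightarrow\infty}Eh(Q_n)\le Eh\big(\Phi(\sqrt K Z)\big).
\end{equation}
In particular, if $n_2\le n_1$, the bound is $\int_0^1h(u)\,du$.
\end{thm}

\begin{rem}
Condition (2) concerns one split only. It is the usual condition for applying the central limit theorem to the evaluation data. Nothing is assumed about how the scores of different splits are related.
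\end{rem}

The idea of the proof comes from a Gaussian analogue. There the noise in the two halves of the data is represented by $G-G'$ and $G+G'$, where $G$ is the noise of the full sample and an independent copy $G'$ plays the role of the split (see, e.g., Rasines and Young, 2023). The map $(G,G')\mapsto(-G',-G)$ fixes the estimation half and reverses the evaluation half. Hence the sign of $W$ defines a tournament between $G$ and $-G'$, whatever the procedures are. The players in any set of mass $a$ must lose half of their games with each other, a mass of $a^2/2$. This count is due to Landau (1953) and also underlies the jackknife+ of Barber et al. (2021).

An i.i.d. sample has no such reflection, and an arbitrary procedure has no Gaussian approximation. We will therefore leave the estimation data as they are, and make only the \emph{membership indicators} of the evaluation data Gaussian. The replacement and truncation technique is that of Mossel et al. (2010).

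For $\rho\in(-1,0]$ let $\Lambda_\rho(a)$ be the probability that two standard normal variables with correlation $\rho$ are both at most $\Phi^{-1}(a)$. Conditioning on the larger one gives
\begin{equation}\label{lambda}
\Lambda_\rho(a)=2\int_0^a\Phi\Big(\sqrt{\tfrac{1-\rho}{1+\rho}}\,\Phi^{-1}(u)\Big)du .
\end{equation}
So $\Lambda_\rho$ is convex and 2-Lipschitz, and it is continuous in $\rho$ uniformly in $a$. We use two known inequalities.

(A) If $R$ is a multilinear polynomial of degree at most $D$ in independent variables with mean 0, variance 1 and third absolute moments at most $M$, then $E|R|^3\le C(D,M)(ER^2)^{3/2}$ (Mossel et al., 2010, Section 3).

(B) If $G,G'$ are jointly Gaussian standard vectors in $\mathbb R^k$ with cross-covariance $\rho I$, $\rho\in(-1,0]$, and $\phi:\mathbb R^k\rightarrow[0,1]$ is measurable, then $E\phi(G)\phi(G')\ge\Lambda_\rho(E\phi(G))$. This is the two-function inequality of Borell (1985) applied to $\phi(y)$ and $1-\phi(-y)$; see O'Donnell (2014, Chapter 11).

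\begin{lem}\label{key}
Fix $K\ge1$ and $\eta>0$, and let $\lambda=(1-K)/(1+K)$. There is $\delta>0$, depending only on $K$ and $\eta$, with the following property. Let $n_1=\lceil n_2/K\rceil$, and let $w(x;X^1)$ satisfy, for every value of $X^1$,
\[
\int w\,dP_0=0,\qquad n_2\int w^2dP_0=1,\qquad n_2\int|w|^3dP_0\le\delta .
\]
Put $W=\sum_{X_i\in X^2}w(X_i;X^1)$. Then every symmetric measurable function $\psi$ of the $n=n_1+n_2$ observations with values in $[0,1]$ satisfies
\[
E[\psi\,1\{W\le0\}]\ge\tfrac12\Lambda_\lambda(E\psi)-\eta .
\]
\end{lem}

Proof. Consider any sequence of such problems with $\delta\rightarrow0$. Since $\delta\ge n_2^{-1/2}$, we have $n_1,n_2\rightarrow\infty$. It suffices to show that
\begin{equation}\label{goal}
\liminf\big\{E[\psi1\{W\le0\}]-\tfrac12\Lambda_\lambda(E\psi)\big\}\ge0 .
\end{equation}
Fix a small $\epsilon>0$ and let $\gamma=\epsilon^{1/4}$. Below, $C$ depends only on $K$, and $o(1)$ refers to the limit along the sequence with $\epsilon$ fixed. Choose a smooth function $\chi:\mathbb R\rightarrow[0,1]$ with Lipschitz constant at most $1/\gamma$ such that $\chi=1$ on $(-\infty,-\gamma]$ and
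\begin{equation}\label{chi}
\chi(u)+\chi(-u)=1 .
\end{equation}

For $0\le j\le n$, let $\psi_j$ be the function of $j$ observations obtained by integrating out the other $n-j$ arguments of $\psi$, and let $e_j=E\psi_j^2$. The decomposition of Hoeffding (1948) gives $e_j=\sum_l\binom jl\zeta_l$ with $\zeta_l\ge0$. So the increments of $e_j$ are nonnegative and nondecreasing. Since $0\le e_j\le1$,
\begin{equation}\label{incr}
e_{j+1}-e_j\le\frac1{n-j},\qquad 0\le j<n .
\end{equation}
Also $E(\psi_j-\psi_l)^2=e_j-e_l$ when the arguments of $\psi_l$ are among those of $\psi_j$.

\emph{Step 1: drawing the sample from a pool.} Let
\[
N=\lfloor n_1/\epsilon\rfloor,\quad t=\epsilon(1-\epsilon^2),\quad v=K\epsilon(1-\epsilon),\quad s=t+v,\quad q=\frac v{1-t},
\]
with $\epsilon\le1/2$ so small that $s\le1/2$. For $1\le i\le N$ take independent variables $U_i\sim P_0$, $\tau_i\sim{\rm Bernoulli}(t)$ and $\xi_i\sim{\rm Bernoulli}(q)$. Define
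\[
S_1=\{i:\tau_i=1\},\qquad S_2=\{i:\tau_i=0,\ \xi_i=1\},\qquad x_i=\tau_i+(1-\tau_i)\xi_i .
\]
Thus $x$ is the indicator of $S_1\cup S_2$, and its coordinates are independent Bernoulli$(s)$. In probability,
\begin{equation}\label{sizes}
|S_1|/n_1\rightarrow1-\epsilon^2,\qquad |S_2|/n_2\rightarrow1-\epsilon .
\end{equation}
So the event $\Omega=\{|S_1|\le n_1,\ |S_2|\le n_2\}$ has probability tending to one.

For $l=1,2$, form $X^l$ by listing $(U_i)_{i\in S_l}$ and adding fresh draws from $P_0$ until its length is $n_l$. If $|S_l|>n_l$, use fresh draws only. Given $(\tau,\xi)$, this produces $n$ i.i.d. observations, so we may compute the expectation in (\ref{goal}) with them. Put
\[
c_i=(1-\tau_i)\,w(U_i;X^1),\qquad W'=\sum_{i=1}^Nc_i(\xi_i-q).
\]
The vector $\xi$ is independent of $(U,\tau,X^1)$, hence of the $c_i$. Given $(\tau,X^1)$, the $U_i$ with $i\notin S_1$ are i.i.d. from $P_0$. As $N/n_2\le1/\epsilon$ and $q\le2K\epsilon$, it follows that
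\begin{equation}\label{cbound}
E\Big(q\sum_ic_i\Big)^2\le C\epsilon,\qquad E\sum_i|c_i|^3\le\delta/\epsilon .
\end{equation}
On $\Omega$, the difference $W-W'$ is $q\sum_ic_i$ plus the sum of $w$ over the fresh draws in $X^2$. Given $(\tau,\xi)$, the latter sum has second moment $1-|S_2|/n_2$. Therefore
\[
E|\chi(W)-\chi(W')|\le C\sqrt\epsilon/\gamma+o(1)=C\gamma+o(1).
\]
By the Berry-Esseen theorem given $X^1$,
\[
E|1\{W\le0\}-\chi(W)|\le P(|W|\le\gamma)\le\gamma+o(1).
\]

Define a function on $\{0,1\}^N$, depending on $U$ only, by
\[
f(x)=\psi_{|x|}(U_i:x_i=1)\quad\mbox{if }|x|=\textstyle\sum_ix_i\le n,
\]
and $f(x)=0$ otherwise. Then $0\le f\le1$ and $Ef(x)=E\psi+o(1)$.

The variable $W'$ does not involve the fresh draws in $X^2$. On $\Omega$, integrating them out of $\psi\chi(W')$ replaces $\psi$ by $\psi_{n_1+|S_2|}(X^1,U_{S_2})$. Given $(\tau,\xi)$, the mean squared difference between this and $f(x)$ is, by (\ref{incr}),
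\[
e_{n_1+|S_2|}-e_{|S_1|+|S_2|}\le\min\Big\{1,\frac{n_1-|S_1|}{n_2-|S_2|+1}\Big\}.
\]
The right side tends to $\epsilon/K$ in probability by (\ref{sizes}). Altogether,
\begin{equation}\label{step1}
E[\psi1\{W\le0\}]\ge E[f(x)\chi(W')]-C\gamma-o(1).
\end{equation}

\emph{Step 2: approximation by a polynomial.} For fixed $U$, expand $f$ in the orthonormal basis of the Bernoulli$(s)$ product measure:
\[
f(x)=\sum_{A\subseteq\{1,\ldots,N\}}\hat f(A)\prod_{i\in A}\frac{x_i-s}{\sqrt{s(1-s)}} .
\]
Then $\sum_A\hat f(A)^2\le1$ and
\[
\sum_A|A|\hat f(A)^2=s(1-s)\sum_iE\big[\{f(x^{i,1})-f(x^{i,0})\}^2\mid U\big],
\]
where $x^{i,a}$ is $x$ with its $i$th coordinate set to $a$. If the other coordinates contain $j<n$ ones, the squared difference has mean $e_{j+1}-e_j$ over $U$. It is always at most 1. Since $Ns\le n-\epsilon n_2+O(1)$, we have $j\le n-\epsilon n_2/2$ except with probability exponentially small in $n$. Using (\ref{incr}) and $n\le2n_2$, for large $n$,
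\[
E\sum_A|A|\hat f(A)^2\le\frac{2Ns}{\epsilon n_2}+o(1)\le\frac5\epsilon .
\]
Let $D=\lceil\epsilon^{-2}\rceil$. Let $F$ be the part of the expansion with $|A|\le D$, regarded as a polynomial on $\mathbb R^N$, and let $\bar F$ be $F$ truncated to $[0,1]$. Because $f$ takes values in $[0,1]$,
\begin{equation}\label{trunc}
\max\big\{E(F-\bar F)^2(x),\ E(f-\bar F)^2(x)\big\}\le E(f-F)^2(x)\le5\epsilon .
\end{equation}

Let $I_i=\sum_{A\ni i,\,|A|\le D}\hat f(A)^2$, so that $\sum_iI_i\le D$. The set $J=\{i:I_i>\delta\}$ depends only on $U$, and
\begin{equation}\label{junta}
|J|\le D/\delta,\qquad \sum_{i\notin J}I_i^{3/2}\le D\sqrt\delta .
\end{equation}
Put $W''=\sum_{i\notin J}c_i(\xi_i-q)$. By H\"older's inequality and (\ref{cbound}),
\begin{equation}\label{dropJ}
E(W'-W'')^2\le E\sum_{i\in J}c_i^2\le(D/\delta)^{1/3}(\delta/\epsilon)^{2/3}=o(1).
\end{equation}

\emph{Step 3: Gaussian membership indicators.} For $i\notin J$ let the $\tilde\xi_i$ be new independent $N(q,q(1-q))$ variables, and for $i\in J$ let $\tilde\xi_i=\xi_i$. Define
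\[
\tilde x_i=\tau_i+(1-\tau_i)\tilde\xi_i,\qquad \tilde W=\sum_{i\notin J}c_i(\tilde\xi_i-q).
\]
The estimation data and the $c_i$ are unchanged. Like $x_i$, each $\tilde x_i$ has mean $s$ and variance $s(1-s)$. We claim that for any fixed $\Psi:\mathbb R^2\rightarrow\mathbb R$ with bounded continuous third derivatives,
\begin{equation}\label{inv}
E\Psi(F(x),W'')-E\Psi(F(\tilde x),\tilde W)\rightarrow0 .
\end{equation}

Condition on $U$ and replace $\xi_i$ by $\tilde\xi_i$ for one $i\notin J$ at a time. Both arguments of $\Psi$ are affine in the variable being replaced. Their slopes are $(1-\tau_i)\partial_iF$ and $c_i$, where $\partial_iF$ is evaluated at a vector whose coordinates are taken from $x$ or $\tilde x$. The slopes and intercepts are independent of $\xi_i$ and $\tilde\xi_i$, and these two variables have the same first two moments. By Taylor expansion about $q$, the replacement changes the conditional expectation by at most
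\[
C_{\epsilon,\Psi}\,E\big[|\partial_iF|^3+|c_i|^3\mid U\big].
\]
Given $U$, the coordinates at which $\partial_iF$ is evaluated are independent, with mean $s$, variance $s(1-s)$ and bounded third moments. So $E[(\partial_iF)^2\mid U]=I_i/\{s(1-s)\}$, and (A) gives $E[|\partial_iF|^3\mid U]\le C_\epsilon I_i^{3/2}$. Summing over $i\notin J$ and averaging over $U$, we obtain (\ref{inv}) from (\ref{cbound}) and (\ref{junta}).

Write $\bar y$ for the truncation of $y$ to $[0,1]$. The function $\bar y\chi(u)$ is Lipschitz, and $(y-\bar y)^2$ has a Lipschitz derivative. Convolution with a narrow, smooth, symmetric kernel approximates each of them uniformly by functions with bounded third derivatives. Hence (\ref{inv}) holds for both. With (\ref{step1}), (\ref{trunc}) and (\ref{dropJ}), this gives
\begin{align}
E[\psi1\{W\le0\}]&\ge E[\bar F(\tilde x)\chi(\tilde W)]-C\gamma-o(1),\label{step3}\\
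E(F-\bar F)^2(\tilde x)&\le5\epsilon+o(1).\label{clip}
\end{align}

\emph{Step 4: reflection.} Let $\tilde x'$ be defined like $\tilde x$, with $\tilde\xi_i$ replaced by $2q-\tilde\xi_i$ for every $i\notin J$. Given $(U,\tau,X^1,\xi_J)$, this replacement preserves the law of $\tilde\xi$. It exchanges $\tilde x$ with $\tilde x'$ and changes the sign of $\tilde W$. By $0\le\bar F\le1$ and (\ref{chi}),
\begin{align}
E[\bar F(\tilde x)\chi(\tilde W)]
&\ge E[\bar F(\tilde x)\bar F(\tilde x')\chi(\tilde W)]
=\tfrac12E[\bar F(\tilde x)\bar F(\tilde x')]\notag\\
&\ge\tfrac12E[F(\tilde x)F(\tilde x')]-C\sqrt\epsilon-o(1).\label{reflect}
\end{align}
The last line uses (\ref{clip}), $EF(\tilde x)^2\le1$ and the Cauchy-Schwarz inequality. The score $w$ has now disappeared from the bound.

Given $U$, the pairs $(\tilde x_i,\tilde x_i')$ are independent. For $i\in J$ the two members are equal. For $i\notin J$,
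\[
E(\tilde x_i-\tilde x_i')^2=4(1-t)q(1-q)=\frac{4v(1-s)}{1-t},
\]
so their correlation is
\[
\rho=1-\frac{2v}{s(1-t)}=1-\frac{2K}{(1+K+\epsilon)(1-t)} .
\]
For small $\epsilon$ we have $\rho\in(-1,0)$, and $\rho\rightarrow\lambda$ as $\epsilon\rightarrow0$. Expanding the product,
\begin{equation}\label{stab}
E[F(\tilde x)F(\tilde x')\mid U]=\sum_{|A|\le D}\rho^{|A\setminus J|}\hat f(A)^2 .
\end{equation}

\emph{Step 5: bounding the sum.} Let $y_i=y_i'=x_i$ for $i\in J$. For $i\notin J$ let $(y_i,y_i')$ be new independent Gaussian pairs with means $s$, variances $s(1-s)$ and correlation $\rho$. Then $E[F(y)F(y')\mid U]$ also equals (\ref{stab}). The argument of Step 3, now replacing $x_i$ by $y_i$ and with no second argument in $\Psi$, gives
\[
E(F-\bar F)^2(y)\le5\epsilon+o(1).
\]
Since $EF(y)=Ef(x)$, we have $|E\bar F(y)-E\psi|\le C\sqrt\epsilon+o(1)$. Apply (B) to $\bar F$ given $(U,x_J)$, and then Jensen's inequality to $\Lambda_\rho$:
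\begin{align*}
E[F(\tilde x)F(\tilde x')]&\ge E[\bar F(y)\bar F(y')]-C\sqrt\epsilon-o(1)\\
&\ge\Lambda_\rho(E\bar F(y))-C\sqrt\epsilon-o(1)\\
&\ge\Lambda_\rho(E\psi)-C\sqrt\epsilon-o(1).
\end{align*}
Together with (\ref{step3}) and (\ref{reflect}), this shows that the left side of (\ref{goal}) is at least $-C\gamma-\sup_a|\Lambda_\rho(a)-\Lambda_\lambda(a)|$. Let $\epsilon\rightarrow0$. $\Box$

\medskip
Proof of Theorem \ref{main}. Choose $\delta_n\rightarrow0$ with $P(\beta_n>\delta_n)\rightarrow0$. On $\{\beta_n\le\delta_n\}$ let $w=(g-\mu)/(\sigma\sqrt{n_2})$. Elsewhere use the function $w$ belonging to one fixed value of $X^1$ in that set. This alters $W$ only on an event of vanishing probability.

Condition on the random seed and on the first $n_1-\lceil n_2/K\rceil$ observations of $X^1$. A symmetric function of the data remains symmetric in the other observations, so Lemma \ref{key} applies. By the convexity of $\Lambda_\lambda$,
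\[
E[\psi1\{W\le0\}]\ge\tfrac12\Lambda_\lambda(E\psi)-o(1)
\]
uniformly over symmetric $\psi$ with values in $[0,1]$. The left side equals $E[\psi Q_n]$.

The share $Q_n$ is itself a symmetric function of the data. For $r\in[0,1]$ take $\psi=1\{Q_n<r\}$ and $a=E\psi$. By (\ref{lambda}),
\begin{align*}
E(r-Q_n)_+=ra-E[\psi Q_n]&\le\int_0^a\big\{r-\Phi(\sqrt K\Phi^{-1}(u))\big\}du+o(1)\\
&\le E\big(r-\Phi(\sqrt KZ)\big)_++o(1).
\end{align*}
Every piecewise linear interpolant of $h$ is a constant plus a nonnegative combination of functions $(r-\cdot)_+$. These interpolants approximate $h$ uniformly, which proves (\ref{order}). $\Box$

\begin{rem}
Condition (2) cannot be dropped. Let $g$ be a nonrandom function with mean zero that is positive outside a set of probability $a/n$. With probability tending to $e^{-a}$ no observation falls in that set, and then $Q_n=0$.
\end{rem}

\begin{rem}
The theorem applies to any score, including regression and classification losses. Suppose that $n_2\le n_1$, that condition (2) holds, and that $\mu$ does not depend on $X^1$, as for an unbiased estimator with a learned control variate. Take $h(u)=(1-u)^B$ for $g$ and for $-g$. The range of the evaluation averages of $g$ over $B$ splits then contains $\mu$ with probability at least $(B-1)/(B+1)-o(1)$.
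\end{rem}

We return to the comparison of density estimation procedures. Write $d_K(p_0,p)=\int p_0\log(p_0/p)$, and let $i^*=i^*(X^1)$ minimize $d_K(p_0,\hat p_i)$ over the rivals $2\le i\le m_n$.

\begin{defn}
Procedure $\hat P_1$ has no advantage if, with probability tending to one, $d_K(p_0,\hat p_{i^*})$ is finite and at most $d_K(p_0,\hat p_1)$.
\end{defn}

No gap between the losses is required. Under the assumptions of Lian (2007), the definition is satisfied whenever a rival is asymptotically better than $\hat P_1$ in his sense.

\begin{cor}\label{pvalue}
Suppose that $\hat P_1$ has no advantage and that conditions (1) and (2) hold for $g=\log(\hat p_1/\hat p_{i^*})$. Let $L$ be the number of splits, among $B$ random ones, that $\hat P_1$ fails to win. For fixed $B$,
\begin{equation}\label{sweep}
\limsup_{n\rightarrow\infty}P(L=0)\le E\,\Phi(\sqrt KZ)^B ,
\end{equation}
and the right side is $1/(B+1)$ when $K=1$. If $n_2\le n_1$, then for any sequence $B=B_n$ and any $\alpha\in(0,1)$,
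\begin{equation}\label{valid}
\limsup_{n\rightarrow\infty}P\Big(\frac{2L+1}{B+1}\le\alpha\Big)\le\alpha .
\end{equation}
\end{cor}

Proof. Let $Q_n^*$ be the conditional probability, given the data, that $\hat P_1$ fails to win a random split. Given the data, $L$ is binomial$(B,Q_n^*)$. A split with $\beta_n<\infty$, $\mu\le0$ and $W\le0$ is not won by $\hat P_1$, and the first two conditions hold with probability tending to one. So $Q_n^*\ge Q_n-o_P(1)$, and (\ref{order}) holds for $Q_n^*$ as well. Taking $h(u)=(1-u)^B$ gives (\ref{sweep}).

For (\ref{valid}), we may pass to a subsequence on which $B$ is constant or tends to infinity. If $B$ is constant, take an integer $r$ with $0\le2r\le B$ and let
\[
h(u)=\frac{E\big(2r+1-{\rm Bin}(B,u)\big)_+}{r+1}\ \ge\ P({\rm Bin}(B,u)\le r).
\]
This is the Bernstein polynomial of a convex nonincreasing sequence, so it is convex and nonincreasing. When $u$ is uniform, ${\rm Bin}(B,u)$ is uniform on $\{0,\ldots,B\}$. Hence
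\[
\limsup P(L\le r)\le\int_0^1h(u)\,du=\frac{2r+1}{B+1},
\]
which gives (\ref{valid}). If $B\rightarrow\infty$, then $(2L+1)/(B+1)=2Q_n^*+o_P(1)$. As in Meng (1994), for $0<u\le1/2$,
\[
P(Q_n^*\le u)\le E(2u-Q_n^*)_+/u\le2u+o(1).
\]
Let $u$ decrease to $\alpha/2$. $\Box$

\begin{rem}
The number of rivals is unrestricted, but $\hat P_1$ must be named before the data are seen. If the winner among a fixed number $m$ of procedures is tested instead, the $p$-value can be multiplied by $m$.
\end{rem}

\begin{rem}
Suppose that we adopt $\hat P_1$ only when it wins all of $B_n\rightarrow\infty$ splits. Under conditions (1) and (2), (\ref{sweep}) shows that a procedure with no advantage is adopted with probability tending to zero. This needs neither a nonparametric rate nor dominating evaluation data. If instead $\hat P_1$ wins a single split with probability $1-\pi_n\rightarrow1$, as in the theorem of Lian (2007), it is adopted with probability tending to one provided that $B_n\pi_n\rightarrow0$.
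\end{rem}

\begin{rem}
The hypothesis concerns the losses of the fitted densities. In the setting of Theorem \ref{main} it cannot be weakened to $E\mu\le0$. For standard normal data and $g(x;X^1)=x+n_2^{-1}\sum_{X_i\in X^1}X_i$, we have $E\mu=0$, yet all splits give the same total score. Luo and Barber (2024) prove general limits on testing the expected loss of a black-box procedure.
\end{rem}

\section{Voting versus the product of likelihoods}

We now take two procedures and $g=\log(\hat p_1/\hat p_2)$, with $0<\sigma<\infty$. For the $b$th split let $T_b=\sum_{X_i\in X^2}g(X_i;X^1)/(\sigma\sqrt{n_2})$, and let $\bar T=B^{-1}\sum_bT_b$. When $\sigma$ is constant, $\bar T$ is the logarithm of the product of the $B$ likelihood ratios, divided by $B\sigma\sqrt{n_2}$. The \emph{product test} rejects when $\bar T>c$ for a constant $c$; we allow it to know $\sigma$. The \emph{voting test} of level $\alpha$ rejects when $(2L+1)/(B+1)\le\alpha$.

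We calibrate both tests for arbitrary procedures and compare their power for well-behaved ones.

\begin{defn}
The comparison is stable with signal $\theta$ if there are nonrandom functions $u_n$ with $\int u_n\,dP_0=0$, $\int u_n^2\,dP_0=1$ and $\int|u_n|^3dP_0=o(\sqrt n)$ such that
\[
E\int\Big(\frac{g-\mu}\sigma-u_n\Big)^2dP_0\rightarrow0,\qquad E\Big|\frac{\sqrt n\,\mu}{\sigma}-\theta\Big|\rightarrow0 .
\]
\end{defn}

\begin{thm}\label{power}
(1) If the comparison is stable with signal $\theta$ and $n_2/n_1\rightarrow K\in(0,\infty)$, then $Q_n^*$ converges in distribution to $\Phi(-\sqrt K(\theta+Z))$.

(2) Let $n_1=\lceil n/2\rceil$ and $B\rightarrow\infty$. If the comparison is stable with signal $\theta$, the voting test has limiting power $\Phi(\theta-z_{\alpha/2})$ and the product test has limiting power $\Phi(\theta-\sqrt2c)$.

(3) Let $n_1=\lceil n/2\rceil$ and $B\rightarrow\infty$. Suppose that $\limsup P(\bar T>c(\alpha))\le\alpha$ for every $P_0$ and every pair of procedures with $\mu\equiv0$ and $\beta_n\rightarrow0$. Then
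\[
\liminf_{\alpha\rightarrow0}\ c(\alpha)/z_\alpha\ge1 .
\]
\end{thm}

Proof. Put $\omega=K/(1+K)$. Under stability, $T_b$ differs from $n_2^{-1/2}\sum_{X_i\in X^2}u_n(X_i)+\sqrt\omega\,\theta$ by a term that tends to zero in $L_1$. Two independent evaluation sets have $(\omega+o_P(1))n_2$ observations in common. By Lyapunov's theorem given the splits, any fixed number of the $T_b$ converge jointly to
\begin{equation}\label{limit}
\sqrt\omega\,(\theta+G_0)+\sqrt{1-\omega}\,G_b ,
\end{equation}
where $G_0,G_1,\ldots$ are independent standard normal variables.

The $T_b$ are conditionally i.i.d. given the data. So $Q_n^*$ is within $B_0^{-1/2}$ in $L_1$ of the share of nonpositive values among $T_1,\ldots,T_{B_0}$. Likewise, when $B\rightarrow\infty$, $\bar T$ is within $2B_0^{-1/2}+o(1)$ of their average. Letting $n\rightarrow\infty$ and then $B_0\rightarrow\infty$ proves (1), and shows that $\bar T$ converges in distribution to $\sqrt\omega(\theta+G_0)$. Part (2) follows on taking $K=1$, since $(2L+1)/(B+1)=2Q_n^*+o_P(1)$.

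For (3), let $P_0$ be uniform on $\{-1,1\}^k$. Let $\hat\jmath$ be the first coordinate with the largest sum over $X^1$, and let
\[
\hat p_1(x)=p_0(x)(1+x_{\hat\jmath}/2),\qquad \hat p_2(x)=p_0(x)(1-x_{\hat\jmath}/2).
\]
Then $g=x_{\hat\jmath}\log3$, $\mu=0$, $\sigma=\log3$ and $\beta_n=n_2^{-1/2}$. For fixed $k$, the normalized sums over the two parts of split $b$ converge jointly to $(G_0-G_b)/\sqrt2$ and $(G_0+G_b)/\sqrt2$, where the $G_b$ are now independent standard normal vectors in $\mathbb R^k$. Since $ET_b^2=1$, the preceding argument shows that $\sqrt2\,\bar T$ converges in distribution to
\[
M=E\big[(G_0+G_1)_{j^*}\mid G_0\big],\qquad j^*=\arg\max_j\,(G_0-G_1)_j .
\]
Hence $P(M>\sqrt2c(\alpha))\le\alpha$ for every $k$.

Fix $\eta\in(0,1)$, put $r=2(1+\eta)\sqrt{\log k}$, and condition on $G_{0,1}=y\in[r,r+1]$. The event $j^*\ne1$ requires $G_{1,1}\ge\eta\sqrt{\log k}$ or $\max_{j\ge2}(G_0-G_1)_j\ge(2+\eta)\sqrt{\log k}$. Its conditional probability is therefore at most
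\[
k^{-\eta^2/2}+k^{1-(2+\eta)^2/4}\le2k^{-\eta^2/2}.
\]
The conditional second moment of $\max_j|(G_0+G_1)_j|$ is $O(\log k)$. By the Cauchy-Schwarz inequality, the conditional mean of $|M-y|$ tends to zero as $k\rightarrow\infty$, uniformly in $y$. So for large $k$, with conditional probability at least $1/2$, we have $M>r-1$ and all other coordinates of $G_0$ are below $r$. The corresponding events for the $k$ coordinates are disjoint, and thus
\[
P(M>r-1)\ge\frac k2P(r\le Z\le r+1)=k^{-\kappa+o(1)},\qquad\kappa=2(1+\eta)^2-1 .
\]
With $k=\lfloor\alpha^{-1/(\kappa+\eta)}\rfloor$ this exceeds $\alpha$ for small $\alpha$, so $\sqrt2c(\alpha)>r-1$. Since $z_\alpha\sim\sqrt{2\log(1/\alpha)}$,
\[
\liminf_{\alpha\rightarrow0}\frac{c(\alpha)}{z_\alpha}\ge\frac{1+\eta}{\sqrt{\kappa+\eta}} .
\]
The right side tends to 1 as $\eta\rightarrow0$. $\Box$

\begin{rem}
Take $k=1$ in the last example, so that the two densities are fixed. By part (1), equality holds in (\ref{order}) and (\ref{sweep}) when $n_2/n_1\rightarrow K\ge1$. For these splitting ratios, the worst case over all procedures is therefore attained by procedures that ignore the data. If $K>1$ and $B\ge2$, the right side of (\ref{sweep}) exceeds $1/(B+1)$, because $u^B+(1-u)^B$ increases strictly with $|u-1/2|$. So one half is exactly the largest limiting evaluation fraction for which the bound $1/(B+1)$ holds.
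\end{rem}

\begin{rem}
As $\alpha\rightarrow0$, the voting test reaches any fixed power at $\theta^2\sim2\log(1/\alpha)$. This is what a normal test would need if it had $n$ new observations for evaluation. By parts (2) and (3), a universally valid product test needs $\theta^2\ge(4-o(1))\log(1/\alpha)$.

The limit (\ref{limit}) also gives power $\Phi(\theta/\sqrt2-z_\alpha)$ for a single half split and $\Phi(\theta-\sqrt2z_{\alpha/2})$ for twice the median $p$-value. At level $0.05$ and power $0.8$, these two tests need $\theta^2\approx12.4$ and $13.1$, while voting needs $7.8$. A test that is entitled to assume stability needs $6.2$.
\end{rem}

\section{Conclusions}

Under Lyapunov's condition for one split, and with at most half of the data used for evaluation, the vote count of cross validation can be read as an asymptotic $p$-value for the hypothesis that a procedure's fitted density has no advantage. It requires no variance estimate and no stability. In the sense of Theorem \ref{power}, this makes voting more efficient than multiplying likelihoods.

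Several questions remain. Our proof gives no useful rate for the $o(1)$ term, and a finite sample bound of Berry-Esseen type would be valuable. The bound $1/(B+1)$ is attained for half splits, but we do not know the exact worst case when the limiting evaluation fraction is smaller. We also do not know whether the factor 2 in $2L+1$ can be reduced at small levels.

\makeatletter
\def\@biblabel#1{\hspace*{-\labelsep}}
\makeatother

\begin{thebibliography}{99}

\bibitem[Austern and Zhou(2020)]{az} Austern, M., Zhou, W., 2020. Asymptotics of cross-validation. arXiv:2001.11111.

\bibitem[Barber et al.(2021)]{bcrt} Barber, R.F., Cand\`es, E.J., Ramdas, A., Tibshirani, R.J., 2021. Predictive inference with the jackknife+. Ann. Statist. 49, 486--507.

\bibitem[Bayle et al.(2020)]{bbjm} Bayle, P., Bayle, A., Janson, L., Mackey, L., 2020. Cross-validation confidence intervals for test error. Advances in Neural Information Processing Systems 33.

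\bibitem[Bayle et al.(2025)]{bjm} Bayle, A., Janson, L., Mackey, L., 2025. The relative instability of model comparison with cross-validation. arXiv preprint.

\bibitem[Bengio and Grandvalet(2004)]{bg} Bengio, Y., Grandvalet, Y., 2004. No unbiased estimator of the variance of $K$-fold cross-validation. J. Mach. Learn. Res. 5, 1089--1105.

\bibitem[Borell(1985)]{bo} Borell, C., 1985. Geometric bounds on the Ornstein-Uhlenbeck velocity process. Z. Wahrsch. Verw. Gebiete 70, 1--13.

\bibitem[DiCiccio et al.(2020)]{ddr} DiCiccio, C.J., DiCiccio, T.J., Romano, J.P., 2020. Exact tests via multiple data splitting. Statist. Probab. Lett. 166, 108865.

\bibitem[Dietterich(1998)]{di} Dietterich, T.G., 1998. Approximate statistical tests for comparing supervised classification learning algorithms. Neural Comput. 10, 1895--1923.

\bibitem[Guo and Shah(2025)]{gs} Guo, F.R., Shah, R.D., 2025. Rank-transformed subsampling: inference for multiple data splitting and exchangeable $p$-values. J. Roy. Statist. Soc. Ser. B 87, 256--286.

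\bibitem[Hartigan(1969)]{ha} Hartigan, J.A., 1969. Using subsample values as typical values. J. Amer. Statist. Assoc. 64, 1303--1317.

\bibitem[Hoeffding(1948)]{ho} Hoeffding, W., 1948. A class of statistics with asymptotically normal distribution. Ann. Math. Statist. 19, 293--325.

\bibitem[Landau(1953)]{la} Landau, H.G., 1953. On dominance relations and the structure of animal societies: III. The condition for a score structure. Bull. Math. Biophys. 15, 143--148.

\bibitem[Lian(2007)]{li} Lian, H., 2007. Cross validation for comparing multiple density estimation procedures. arXiv preprint.

\bibitem[Luo and Barber(2024)]{lb} Luo, Y., Barber, R.F., 2024. The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.

\bibitem[Meinshausen et al.(2009)]{mmb} Meinshausen, N., Meier, L., B\"uhlmann, P., 2009. $p$-values for high-dimensional regression. J. Amer. Statist. Assoc. 104, 1671--1681.

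\bibitem[Meng(1994)]{me} Meng, X.-L., 1994. Posterior predictive $p$-values. Ann. Statist. 22, 1142--1160.

\bibitem[Mossel et al.(2010)]{moo} Mossel, E., O'Donnell, R., Oleszkiewicz, K., 2010. Noise stability of functions with low influences: invariance and optimality. Ann. of Math. 171, 295--341.

\bibitem[Nachum et al.(2026)]{nuw} Nachum, I., Urbanke, R., Weinberger, T., 2026. Minimax limits of $k$-fold cross-validation via majority. arXiv:2605.25859.

\bibitem[Nadeau and Bengio(2003)]{nb} Nadeau, C., Bengio, Y., 2003. Inference for the generalization error. Mach. Learn. 52, 239--281.

\bibitem[O'Donnell(2014)]{od} O'Donnell, R., 2014. Analysis of Boolean Functions. Cambridge University Press.

\bibitem[Rasines and Young(2023)]{ry} Rasines, D.G., Young, G.A., 2023. Splitting strategies for post-selection inference. Biometrika 110, 597--614.

\bibitem[Shao(1993)]{sh} Shao, J., 1993. Linear model selection by cross-validation. J. Amer. Statist. Assoc. 88, 486--494.

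\bibitem[Yang(2007)]{ya} Yang, Y., 2007. Consistency of cross validation for comparing regression procedures. Ann. Statist. 35, 2450--2473.

\end{thebibliography}

\end{document}
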